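# A Short Proof That Band Patrols Maximize Pristine Forest Area

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Johnson, Fang, Tambe and Albers gave an algorithm for placing patrols in a circular forest so as to keep illegal extractors as far as possible from its center. In their model, patrols depend only on depth, marginal benefit decreases, marginal cost increases, and ties favor the patroller. Their proof of near-optimality uses a discretized exchange argument and a differential equation.

We prove the same theorem, in the same model, from one inequality. Among all patrols that stop the extractor by a given depth, there is one whose cumulative capture probability is smallest at every point, and it is therefore the cheapest. The inequality also gives a short proof that a ring patrol of negligible width is a 1/2-approximation, in both trespass distance reduction and pristine radius. For circular forests we show that the exact worst-case ratio is $1/\sqrt2$.

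## Categories and Subject Descriptors

F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems

## General Terms

Algorithms, Economics, Theory

## Keywords

forest protection, band patrol, ring patrol, Stackelberg game

## 1. INTRODUCTION

A villager who takes wood illegally from a protected forest must decide how far in to go. A deeper trip yields more wood, but it takes more effort and exposes a larger load to confiscation. An agency with a fixed patrol budget can influence this decision, and the area that no villager chooses to reach stays *pristine*. The result is a Stackelberg game: the agency commits to a patrol density, and the extractor responds with a depth.

**Background.** The model is due to Albers [1]. Johnson, Fang, Tambe and Albers [6] (see also [5]) allowed the density to vary with depth and proved that a binary search over certain *band* patrols is near-optimal. Their proof has three stages. A lemma discretizes the forest and repeatedly moves density between neighboring cells, until the extractor's marginal net benefit vanishes on the band. A second lemma places the stopping point at the band's outer edge. The resulting differential equation is then solved with an integrating factor.

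Arnold et al. [2] and Cartee and Vladimirsky [3] extend the model to general terrain and study it numerically. We know of no other proof of the band theorem.

The algorithms below, the formula for the optimal band, and the midpoint used in Theorem 3 all come from [6]. Our method also has precedents. Optimizing separately for each follower response is the approach of Conitzer and Sandholm [4]. Fixing the attacker's payoff and reading off the coverage that each target needs underlies the ORIGAMI algorithm of Kiekintveld et al. [7]. Rostami [8] uses a bound of that kind in a network game with confiscation. Here we apply the idea to the *cumulative* capture probability, which is monotone and determines the patrol's cost monotonically.

**Contributions.** We give a self-contained proof of the main theorem of [6], under the assumptions of Section 2. It consists of Lemma 1 and the proof of Theorem 1. It compares the band directly with an arbitrary patrol, so no patrol is discretized or rearranged and no differential equation is solved. The rest of the paper is not needed for that proof. There we account for numerical error, reprove the two theorems of [6] on rings of negligible width, and sharpen their ratio for circular forests from $1/2$ to $1/\sqrt2$.

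## 2. PROBLEM SETTING

We use the one-dimensional model of [6]. The forest is a disk of radius 1, and *depth* $x\in[0,1]$ is distance from the boundary. An extractor walks radially to a depth of his choice and returns. His marginal benefit $b$ and marginal cost $c$ are continuous and nonnegative, with $b$ nonincreasing and $c$ nondecreasing. We assume $b(0)>c(0)$, since otherwise he has no reason to enter.

**Notation.** Let $B(x)=\int_0^x b$, $C(x)=\int_0^x c$ and $N=B-C$. The net benefit $N$ is concave. Its smallest maximizer $d_n>0$ is the depth reached when there are no patrols, and as in [6] we treat it as given. Note that $N$ increases strictly from $N(0)=0$ on $[0,d_n]$, and that $B(x)>0$ for $x>0$.

### 2.1 Detection probability model

A patrol density $\phi\ge0$ catches an extractor who goes to depth $x$ with probability $\Phi(x)=\int_0^x\phi$. To include rings of negligible width, we let a *patrol* be any nondecreasing, left-continuous $\Phi:[0,1]\to[0,1]$ with $\Phi(0)=0$. Capture forfeits the benefit but not the cost, so the extractor's expected payoff is

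$$U(x)=(1-\Phi(x))B(x)-C(x)=N(x)-\Phi(x)B(x).$$

The patrol's *trespass distance* $t$ is the smallest maximizer of $U$, which exists because $U$ is upper semicontinuous. Thus ties favor the leader. This convention is implicit in [6], where the optimal band leaves the extractor indifferent to going further. The *pristine radius* is $1-t$, and the *trespass distance reduction* is $d_n-t$.

The circle at depth $y$ has length $2\pi(1-y)$. Writing $1-y=\int_y^1dx$ and exchanging integrals, we have

$$\operatorname{cost}(\Phi)=\int_{[0,1)}2\pi(1-y)\,d\Phi(y)=2\pi\int_0^1\Phi(x)\,dx. \tag{1}$$

In particular, *a pointwise smaller $\Phi$ costs no more*. A patrol is *affordable* if its cost is at most the budget $E>0$. The leader seeks an affordable patrol of least trespass distance, up to an error $\epsilon\in(0,1)$.

## 3. PATROL ALLOCATIONS

Algorithm 1 is the band algorithm of [6].

---

**Algorithm 1** Band patrol $(b,c,E,\epsilon)$

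1. $(d_1,d_2,\phi_2)\leftarrow(0,d_n,0)$
2. **while** $d_2-d_1>\epsilon$ **do**
3. &emsp; $d\leftarrow(d_1+d_2)/2$
4. &emsp; $\phi(x)\triangleq\dfrac{b(x)-c(x)}{B(x)}-\dfrac{b(x)}{B(x)^2}\,\bigl(N(x)-N(d)\bigr)$
5. &emsp; $e\leftarrow$ a zero of $\phi$ in $[d,d_n]$, or $d_n$ if there is none
6. &emsp; $K\leftarrow\int_d^e2\pi(1-x)\phi(x)\,dx$
7. &emsp; **if** $K\le E$ **then** $(d_2,\phi_2)\leftarrow(d,\ \phi\cdot\mathbf 1_{[d,e]})$ **else** $d_1\leftarrow d$
8. **return** $(d_2,\phi_2)$

---

We start from the empty patrol and specify line 5 when there is no zero. The version in [6] uses tolerance $\epsilon/3$ and continues until some test succeeds. The invariant proved below holds after every iteration, so it covers that stopping rule too.

For $0<d\le d_n$, define

$$g_d(x)=\begin{cases}0,&x\le d,\\[2pt] \dfrac{N(x)-N(d)}{B(x)},&x>d,\end{cases}\qquad\qquad \Phi_d(x)=\max_{y\le x}g_d(y).$$

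Since $g_d$ is continuous and at most 1, $\Phi_d$ is a patrol. It is the smallest nondecreasing function lying above $g_d$.

**LEMMA 1.** *Let $0<d\le d_n$.*

*(a) Every patrol $\Phi$ with trespass distance at most $d$ satisfies $\Phi\ge\Phi_d$.*

*(b) Every patrol $\Phi\ge g_d$ that vanishes on $[0,d]$ has trespass distance $d$.*

*Hence $\Phi_d$ is a cheapest patrol with trespass distance at most $d$.*

PROOF. If $\Phi$ has trespass distance $t$, then $U(x)\le U(t)\le N(t)$ for all $x$. That is,

$$\Phi(x)B(x)\ \ge\ N(x)-N(t). \tag{2}$$

If $t\le d$, then $N(t)\le N(d)$, so $\Phi\ge g_d$. As $\Phi$ is nondecreasing, $\Phi\ge\Phi_d$. This proves (a).

In (b), $U=N$ is strictly increasing on $[0,d]$, and beyond $d$ we have $U\le N-g_dB=N(d)$. So $d$ is the smallest maximizer. The last claim follows from (1). □

It remains to recognize $\Phi_d$ as the band that the algorithm tests.

**THEOREM 1.** *Algorithm 1 is near-optimal. After at most $\lceil\log_2(1/\epsilon)\rceil$ iterations, it returns an affordable patrol with trespass distance $d_2$, and no affordable patrol has trespass distance below $d_2-\epsilon$.*

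PROOF. Fix a tested depth $d$. By the quotient rule, on $(d,1]$ the function in line 4 is

$$\phi=g_d'=h/B^2,\qquad\text{where}\quad h=b\,(C+N(d))-cB.$$

The function $h$ is nonincreasing. Indeed, in the product rule (for Stieltjes differentials, if $b$ or $c$ is not smooth) the two terms $bc\,dx$ cancel, leaving

$$dh=(C+N(d))\,db-B\,dc\le0 .$$

Line 4 gives $\phi(d)>0$. If $d_n<1$, then $b(d_n)=c(d_n)$, and it also gives $\phi(d_n)\le0$. So $e$ is a zero of $h$, or else $e=1$ and $h>0$ on $[d,1]$. In either case $g_d$ is nondecreasing up to $e$ and nonincreasing afterward. Therefore $\Phi_d(x)=g_d(\min\{x,e\})$, its density is $\phi\cdot\mathbf 1_{[d,e]}$, and $K=\operatorname{cost}(\Phi_d)$.

By Lemma 1, if $K\le E$, then this band is affordable and has trespass distance $d$. If $K>E$, then no affordable patrol has trespass distance at most $d$. The loop thus keeps an invariant: $\phi_2$ is affordable with trespass distance $d_2$, and no affordable patrol has trespass distance below $d_1$. Each iteration halves $d_2-d_1$, and the theorem follows. □

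The same formula shows that the density $h/B^2$ is nonincreasing across the band, as observed in [6]. It also shows that the density equals $\max\{\phi,0\}$ on all of $[d,1]$. So $d_2$ alone specifies the output exactly, and $e$ is needed only to evaluate $K$.

Theorem 1 treats lines 5 and 6 as exact. Approximations suffice, and they give the two running times stated in [6].

**PROPOSITION 1.** *Suppose line 7 tests any estimate $\tilde K\in[K,K+\epsilon E]$ in place of $K$. Then $\Phi_{d_2}$ is affordable and within $2\epsilon$ of optimal. For fixed $E$, with unit-cost arithmetic and evaluation of $b,c,B,C$, this takes total time $O(\epsilon^{-1}\log\epsilon^{-1})$. If the integral in line 6 can be evaluated in constant time for given limits, it takes time $O(\log^2\epsilon^{-1})$.*

PROOF. Accepted bands are still affordable. Suppose an affordable $\Phi$ has trespass distance $t\le d-\epsilon$. Then $d\ge(1-\epsilon)t+\epsilon d_n$, so concavity gives $N(d)\ge(1-\epsilon)N(t)+\epsilon N(d_n)$. Using $N(x)\le N(d_n)$ and (2),

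$$N(x)-N(d)\le(1-\epsilon)\bigl(N(x)-N(t)\bigr)\le(1-\epsilon)\Phi(x)B(x).$$

Thus $\Phi_d\le(1-\epsilon)\Phi$, so $\tilde K\le E$ and $d$ is accepted. Consequently every affordable patrol has trespass distance at least $d_1-\epsilon\ge d_2-2\epsilon$.

To compute $\tilde K$, note that tested depths satisfy $d\ge\epsilon/2$, so $0\le\phi\le b/B\le1/d\le2/\epsilon$ on the band. Bisection on the sign of $h$ finds $\tilde e\in[d,e]$ with $e-\tilde e\le\epsilon^2E/8\pi$ in $O(\log\epsilon^{-1})$ steps. Ending the band at $\tilde e$ lowers its cost by at most $\epsilon E/2$.

The lowered cost is $2\pi\int_0^1g_d(\min\{x,\tilde e\})\,dx$. If it cannot be evaluated directly, take a lower Riemann sum with $\lceil4\pi/(\epsilon E)\rceil$ equal cells. The integrand is monotone with values in $[0,1]$, so this loses at most another $\epsilon E/2$. Adding $\epsilon E$ to the result gives $\tilde K$. □

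We turn to rings. The *ring* of strength $p$ at depth $r$ is the patrol $p\cdot\mathbf 1_{(r,1]}$, which costs $2\pi(1-r)p$. For $0<r\le d_n$, Lemma 1 says that it has trespass distance $r$ exactly when $p\ge p_r:=\max g_r$. Write $R(r)=2\pi(1-r)p_r$. In the limit of negligible width, the second algorithm of [6] is equivalent to the following.

---

**Algorithm 2** Ring patrol $(b,c,E,\epsilon)$

Run the binary search of Algorithm 1 with the test $R(d)\le E$. Return the ring of strength $p_{d_2}$ at depth $d_2$.

---

**THEOREM 2.** *Algorithm 2 returns an affordable ring whose trespass distance is within $\epsilon$ of the best among affordable rings.*

PROOF. Let $0<d<d_n$, and suppose a ring of strength $p$ at depth $r$ has trespass distance $t\le d$. Then $r\le t$, since otherwise the extractor would gain by going slightly further. Also $p\ge p_d$ by Lemma 1(a). So this ring costs at least $R(d)$. A failed test at $d$ therefore excludes every affordable ring with trespass distance at most $d$, and the invariant of Theorem 1 holds among rings. □

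**THEOREM 3.** *Up to the additive error $\epsilon$, Algorithm 2 is a 1/2-approximation in trespass distance reduction and in pristine radius.*

PROOF. Let $\Phi$ be affordable with trespass distance $t<d_n$. (If $t\ge d_n$, the empty ring does as well.) Put $r=(t+d_n)/2$. The ring of strength $\Phi(r)$ at depth $r$ lies below $\Phi$, so it is affordable. For $x>r$, concavity and (2) give

$$N(x)-N(r)\le N(d_n)-N(r)\le N(r)-N(t)\le\Phi(r)B(r)\le\Phi(r)B(x).$$

So $\Phi(r)\ge p_r$, and the ring has trespass distance $r$. Finally, $d_n-r=(d_n-t)/2$ and $1-r\ge(1-t)/2$. Now apply Theorem 2. □

A remark in [6] calls the ratio $1/2$ tight. The reasoning there concerns the ring at the midpoint, and the best ring does better.

**PROPOSITION 2.** *For a circular forest, Theorem 3 holds with $1/\sqrt2$ in place of $1/2$, and with no larger constant.*

PROOF. With $\Phi$ and $t$ as above, put $r=d_n-(d_n-t)/\sqrt2$. This depth attains the ratio in both objectives, so it suffices to show $R(r)\le E$.

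Choose $x\in(r,d_n]$ with $g_r(x)=p_r$. This is possible because, beyond $d_n$, $N$ does not increase and $B$ does not decrease. Let

$$\sigma=\frac{N(x)-N(t)}{(x-t)B(x)}>0.$$

Concavity gives $p_r\le\sigma(x-r)$. For $t\le y\le x$, concavity and (2) give

$$\Phi(y)B(x)\ge N(y)-N(t)\ge\sigma B(x)(y-t).$$

By monotonicity, $\Phi(y)\ge\sigma(\min\{y,x\}-t)$ for all $y\ge t$. Also $x-r\le(x-t)/\sqrt2$, since equality holds at $x=d_n$ and the left side has the larger slope. By (1),

$$\frac E{2\pi}\ge\sigma\Bigl[\frac{(x-t)^2}2+(1-x)(x-t)\Bigr]\ge\sigma\bigl[(x-r)^2+(1-x)(x-r)\bigr]=\sigma(x-r)(1-r)\ge\frac{R(r)}{2\pi}.$$

For sharpness, take $b\equiv1$ and $c\equiv0$, so that $d_n=1$ and the two objectives coincide. Given $d\in(0,1)$, set

$$E=\operatorname{cost}(\Phi_d)=2\pi\int_d^1\frac{x-d}{x}\,dx\le\frac{\pi(1-d)^2}{d}.$$

By the proof of Theorem 2, a ring with trespass distance at most $r\in(0,1)$ costs at least $R(r)=2\pi(1-r)^2$. If it is affordable, then $(1-r)/(1-d)\le1/\sqrt{2d}$. Let $d\to1$. □

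### 3.1 Algorithmic extensions

**Other forest shapes.** For symmetric patrols in a convex polygon, [6] replaces $2\pi(1-y)$ by the perimeter $L(y)$ at depth $y$. Scale the inradius to 1. Since $L$ is nonnegative, nonincreasing and continuous on $[0,1)$, we can write $L(y)=\nu((y,1])$ there for a nonnegative measure $\nu$. Equation (1) becomes $\operatorname{cost}(\Phi)=\int\Phi\,d\nu$, which is again monotone in $\Phi$. Lemma 1 and Theorems 1–3 therefore hold with the same proofs, using $L$ in line 6 and in $R$. The patrols $\Phi_d$ do not depend on the shape, which only determines the affordable values of $d$.

## 4. CONCLUSION

In the model of [6], stopping the extractor by a given depth forces a lower bound on the cumulative capture probability at every greater depth. The running maximum of that bound is itself a patrol that stops him, and it is the band of Algorithm 1. This proves the band theorem, and the same inequality gives the guarantees for rings. The argument relies on the extractor's choices being ordered by depth. We make no claim about the asymmetric settings of [2, 3], where he also chooses a route.
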